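# The Strength of Gomory and Lift-and-Project Cutting Planes Generated by an Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interior point method can generate Gomory and lift-and-project cutting planes from its projection matrix, without a basis. Mitchell showed that the rows defining these cuts tend to rows of the optimal tableau if the relaxation is nondegenerate. We remove the nondegeneracy assumption and give a lower bound on the amount by which such a cut, in mixed-integer form, raises the value of the relaxation. Suppose the relaxation has $m$ inequalities and strictly feasible primal and dual solutions. Let an integer variable be at distance $\delta>0$ from the nearest integer at an optimal solution, and let $\Delta(\alpha)$ be the least cost of moving it by $\alpha$. If $0<\alpha\le\delta/(8K)$, then the cut from a point of the central path with duality gap $g\le\Delta(\alpha)$ raises the value by at least $\delta g/(4K\alpha)$. Here $K=m$ for the standard scalings. A new scaling, found by solving $m$ linear programs, gives $K=\sqrt m$ for all split disjunctions at once. Both orders are sharp, and no rule whose multipliers depend linearly on the disjunction can improve the second. We also give nondegenerate problems in which a cut from an early iterate gains $\Omega(m^{-2})$, while the cut from the optimal tableau gains at most $2^{-m/2}$.

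## 1 Introduction

A branch and cut method adds cutting planes in order to raise the bound given by a linear programming relaxation. Gomory cuts [11] and intersection cuts [1] are read from a row of an optimal simplex tableau, which an interior point method does not supply. Mitchell [17] replaced this row by the solution of a weighted least squares problem, which can be found from the Cholesky factors of the current iteration. His Theorems 3 and 4 show that the resulting inequalities are valid at every iterate, and that the limiting row gives the classical cut if the relaxation is nondegenerate. The limit statements do not cover degenerate relaxations, and they do not say how much a cut from an earlier iterate achieves. In this paper we address both questions.

We measure a cut by its *gain*, the increase in the optimal value of the relaxation when the cut is added. Suppose an integer variable is at distance $\delta$ from the nearest integer at an optimal solution. Let $\Delta(\alpha)$ be the least increase in cost needed to move this variable by $\alpha$ in one direction or the other. Branching on the variable raises the bound by an amount between $\Delta(\delta)$ and $\Delta(1-\delta)$, and no inequality valid on both branches can gain more. Section 2 describes the cuts and relates them to $\Delta$.

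Our main results are in section 3. They show that the cut from a strictly feasible primal-dual iterate with duality gap $g$ satisfies

$$\text{gain}\ \ge\ \frac{\delta g}{4K\alpha}\qquad\text{whenever}\quad 0<\alpha\le\frac{\delta}{8K}\quad\text{and}\quad g\le\Delta(\alpha).$$

Thus a suitably timed cut does at least as well as branching on a disjunction whose two sides are at distance $\delta/(8K)$ from the optimal solution. For a relaxation with $m$ inequalities, Mitchell's scalings give $K=m$ on the central path. In section 3.2 we replace each slack in the primal-dual scaling by its maximum over a level set of the objective function, and obtain $K=\sqrt m$. Away from the central path, $m$ is replaced by a measure of centrality. No condition number of the constraint matrix appears in these values of $K$.

In section 4 we treat the limit of the cuts for a degenerate relaxation, assuming that the variable is constant on the optimal face. In section 5 we show that the orders $m$ and $\sqrt m$ are sharp. The second lower bound holds for every rule whose multipliers are linear in the disjunction, so it covers every diagonal scaling and every basis. In section 6 we show that if the variable is bounded and its cost is randomly perturbed, an explicit inverse polynomial duality gap suffices with high probability. We also show that solving the relaxation to optimality can make the cut exponentially weaker.

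Most other work on these cuts uses bases or solves a further linear program for each disjunction. Balas *et al.* [2] introduced the lift-and-project procedure. Balas and Perregaard [3] identified its cuts with those from feasible and infeasible bases, and Bonami [6] gave a separation program in the original space which applies to points that are not vertices. Dash and Goycoolea [7] and Fischetti and Salvagnin [10] search heuristically for good bases. The finite Gomory methods of Lee [15] permit an interior point solver, but it must be followed by crossover to an optimal basis. Bhardwaj and Narayanan [5] use the Hessian of a logarithmic barrier to choose disjunctions in their bound on split rank, where each round adds all split cuts. We know of no earlier guarantee for the gain of a single least squares cut. The nearest analogues for a tableau are the penalties of Driebeek [9] and Tomlin [20]. The sources of the techniques we use are given where they arise.

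### 1.1 Notation

The relaxation and its dual are

$$\min\{c^Tx: Ax\ge b\},\qquad \max\{b^Ty: A^Ty=c,\ y\ge0\},$$

where $A$ is an $m\times n$ matrix of rank $n$ with rows $a_i^T$. The primal feasible region is $P$, and $s(x):=Ax-b$. The fractional part of a number $a$ is $f(a)$. For a vector $w$, the expressions $f(w)$, $|w|$ and $w_+$ are taken componentwise. The $j$th unit vector is $e_j$, the vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm.

An *iterate* is a pair $(\bar x,\bar y)$ with $\bar s:=s(\bar x)>0$, $A^T\bar y=c$ and $\bar y>0$. We assume throughout that an iterate exists. The diagonal matrices formed from $\bar s$ and $\bar y$ are $S$ and $Y$. The duality gap and the measure of centrality are

$$g:=\bar s^T\bar y,\qquad \nu:=\frac{g}{\min_i\bar s_i\bar y_i}.$$

The central path contains one iterate for each $g>0$, and on it $\nu=m$.

We fix an optimal solution $x^*$, which need not be unique or a vertex, and set $\eta(x):=c^Tx-c^Tx^*$. Since $b^T\bar y\le c^Tx^*\le c^T\bar x$, we have

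$$\eta(\bar x)\le g,\qquad \bar y^Ts(x)\le g+\eta(x)\quad\text{for all }x\in P.\tag{1}$$

An *integer function* is an affine function $h(x)=\pi^Tx+\pi_0$, with $\pi\ne0$, which is integral at every feasible solution of the integer program. An integer variable $x_j$ is the main example. We let $\delta$ be the distance from $h(x^*)$ to the nearest integer, and assume $\delta>0$. For $\alpha>0$ we define

$$\Delta(\alpha):=\min\{\eta(x): x\in P,\ |h(x)-h(x^*)|\ge\alpha\}.$$

A minimum over the empty set is $+\infty$.

## 2 Cutting planes from the projection matrix

Any vector $w$ with $A^Tw=\pi$ gives the identity $h(x)=w^Ts(x)+b^Tw+\pi_0$. Let $f_0:=f(b^Tw+\pi_0)$. If $f_0\ne0$, then every feasible solution of the integer program has $w^Ts(x)\ge1-f_0$ or $w^Ts(x)\le-f_0$. It therefore satisfies

$$\sum_{i=1}^m\max\left\{\frac{w_i}{1-f_0},\ \frac{-w_i}{f_0}\right\}s_i(x)\ \ge\ 1.\tag{2}$$

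If $s_i$ is integral at all feasible solutions of the integer program, we may add an integer multiple of it to $h$. This lowers its coefficient to

$$\min\left\{\frac{f(w_i)}{1-f_0},\ \frac{f(-w_i)}{f_0}\right\},$$

and gives the Gomory mixed-integer cut [11]. Every lower bound on the gain of (2) also holds for this stronger cut.

With the simplex method, $w$ is the unique solution of $A^Tw=\pi$ supported on the nonbasic slacks. With an interior point method, we choose a positive diagonal matrix $D$ and take

$$w=D^{-2}A(A^TD^{-2}A)^{-1}\pi.\tag{3}$$

This vector minimizes $\|Dw\|$ subject to $A^Tw=\pi$. The *standard scalings* are $D=S$, $D=S^{1/2}Y^{-1/2}$ and $D=Y^{-1}$. For $\pi=e_j$, equation (3) is the vector used in [17, Theorem 4].

Equation (3) also covers the standard form $\hat Ax=\hat b$, $x\ge0$ used in [17, Theorem 3]. Write $x=x^0+Au$, where $\hat Ax^0=\hat b$ and the columns of $A$ form a basis of the null space of $\hat A$. In the variables $u$, the slacks are the components of $x$, and $\bar y$ is the vector of dual slacks. For $h=x_j$, the solutions of $A^Tw=\pi$ are the vectors $w=e_j-\hat A^Tv$. The norm $\|Dw\|$ is least when $v=(\hat AD^2\hat A^T)^{-1}\hat AD^2e_j$. Hence $d:=e_j-w$ is Mitchell's row, and $f_0=f(v^T\hat b)$. When all variables are integer, the mixed-integer cut has coefficients at most $f(d_i)/f_0$, so it implies his fractional cut $f(d)^Tx\ge f(v^T\hat b)$.

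We do not claim our bounds for the fractional cut itself, because $f$ is discontinuous. Consider minimizing $x_3$ subject to $2x_1+x_3=3$, $2x_2+x_3=3$ and $x\ge0$, with $j=1$. Here $w$ is a positive multiple of $D^{-2}(1,1,-2)^T$. Along the central path $d$ tends to $(1,0,\frac12)^T$, with $d_1<1$ and $d_2<0$. The fractional cuts therefore tend to $x_1+x_2+\frac12x_3\ge\frac12$, which does not cut off the optimal solution $(\frac32,\frac32,0)$. The mixed-integer cut is continuous in $w$ and $f_0\in(0,1)$, so it avoids this difficulty.

Our analysis rests on two lemmas. The first shows that good multipliers exist when $\Delta(\alpha)$ is large.

**Lemma 1** *Let $\alpha,g>0$. If $g\le\Delta(\alpha)$, then*

$$|\pi^T(x-x^*)|\le\alpha\left(1+\frac{\eta(x)}g\right)\quad\text{for all }x\in P.\tag{4}$$

*For any vector $\pi$ satisfying (4), there is a vector $w'$ with $A^Tw'=\pi$ and*

$$|w'|^Ts(x)\le\alpha\left(1+\frac{\eta(x)}g\right)\quad\text{for all }x\in P.\tag{5}$$

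**Proof:** Let $x\in P$ and $\beta=|\pi^T(x-x^*)|$. Inequality (4) is clear if $\beta\le\alpha$. Otherwise, the point $x^*+(\alpha/\beta)(x-x^*)$ shows that $g\le\Delta(\alpha)\le\alpha\eta(x)/\beta$, and (4) again follows.

If (4) holds, the two affine functions $\alpha(1+\eta(x)/g)\pm\pi^T(x-x^*)$ are nonnegative on $P$. By Farkas' lemma they can be written as $(u^\pm)^Ts(x)+u_0^\pm$, with $u^\pm\ge0$ and $u_0^\pm\ge0$. Let $w'=(u^+-u^-)/2$. Subtracting the two identities gives $A^Tw'=\pi$. Adding them and using $|w'|\le(u^++u^-)/2$ gives (5). $\square$

The second lemma shows that it is enough to satisfy (5) approximately.

**Lemma 2** *Let $K,g>0$ and $0<\alpha\le\delta/(8K)$. Assume that $A^Tw=\pi$ and*

$$|w|^Ts(x)\le2K\alpha\left(1+\frac{\eta(x)}g\right)\quad\text{for all }x\in P.\tag{6}$$

*Then $f_0\ne0$, and the gain of (2) is at least $\delta g/(4K\alpha)\ge2g$.*

**Proof:** Let $\beta=2K\alpha$, so $\beta\le\delta/4$. Inequality (6) at $x^*$ gives $|h(x^*)-b^Tw-\pi_0|\le\beta$. Hence $\min\{f_0,1-f_0\}\ge\delta-\beta>0$. Any $x\in P$ satisfying (2) thus has

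$$\delta-\beta\le|w|^Ts(x)\le\beta(1+\eta(x)/g).$$

It follows that $\eta(x)\ge g(\delta/\beta-2)\ge\delta g/(2\beta)$. $\square$

## 3 The gain of a Gomory cutting plane

The multipliers in Lemma 1 come from linear programs that depend on $\pi$. In this section we show that a single matrix gives multipliers satisfying (6) for all integer functions.

### 3.1 Using the standard scalings

Let $\sigma_i\in[0,1]$ be the $i$th diagonal entry of the projection matrix $\Pi:=D^{-1}A(A^TD^{-2}A)^{-1}A^TD^{-1}$. For an iterate and a positive diagonal matrix $D$, define

$$\theta_P:=\max_i\frac{\sqrt{\sigma_i}\,D_{ii}}{\bar s_i},\qquad \theta_D:=\max_i\frac{\sqrt{\sigma_i}}{D_{ii}\,\bar y_i},\qquad \theta:=g\,\theta_P\,\theta_D.$$

**Theorem 1** *Let $(\bar x,\bar y)$ be an iterate with gap $g$, let $w$ be given by (3), and let $K\ge\theta$. For each standard scaling we may take $K=\nu$, which equals $m$ on the central path. If $0<\alpha\le\delta/(8K)$ and $g\le\Delta(\alpha)$, then (6) holds, the cut (2) is defined, and its gain is at least*

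$$\frac{\delta g}{4K\alpha}\ \ge\ 2g.$$

*In particular, the cut is violated by $\bar x$ and by every optimal solution of the relaxation.*

**Proof:** For the standard scalings, $\sigma_i\le1$ gives $\theta_P\theta_D\le1/\min_i\bar s_i\bar y_i$, so $\theta\le\nu$.

Let $p=(A^TD^{-2}A)^{-1}\pi$, let $r=Dw=D^{-1}Ap$, and let $\rho=\|r\|>0$. Then $\pi^Tp=\rho^2$. Since $r=\Pi r$, we have $|r_i|\le\|\Pi e_i\|\rho=\sqrt{\sigma_i}\,\rho$. Consequently,

$$|Ap|\le\rho\,\theta_P\,\bar s,\qquad |w|\le\rho\,\theta_D\,\bar y.$$

The first inequality shows that both points $x^\pm=\bar x\pm p/(\rho\theta_P)$ lie in $P$. This is Dikin's inscribed ellipsoid argument [8]. By (1), $\eta(x^+)+\eta(x^-)=2\eta(\bar x)\le2g$. Applying (4) at both points gives

$$\frac{2\rho}{\theta_P}=\pi^T(x^+-x^-)\le\alpha\left(2+\frac{\eta(x^+)+\eta(x^-)}g\right)\le4\alpha.$$

Thus $\rho\le2\alpha\theta_P$, and the second inequality becomes

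$$|w|\le\frac{2\theta\alpha}{g}\,\bar y.\tag{7}$$

Multiplying by $s(x)$ and using (1) gives (6). Lemma 2 gives the gain, and the last assertion follows from $\eta(\bar x)\le g$. $\square$

Take $\alpha=\delta/(8K)$. Then an iterate with $\theta\le K$ and $\Delta(\alpha)/2\le g\le\Delta(\alpha)$ gives a gain of at least $\Delta(\alpha)$.

It is not necessary to know $\Delta$ in order to select a cut this good. Let $\tau=\max_i|w_i|/\bar y_i$. Every $x\in P$ satisfying (2) has $\tau\bar y^Ts(x)\ge\min\{f_0,1-f_0\}$, and so

$$c^Tx\ \ge\ b^T\bar y+\frac{\min\{f_0,1-f_0\}}{\tau}.$$

Under the hypotheses of the theorem, (7) shows that the right hand side is at least $c^Tx^*+g(\delta/\beta-2)$, where $\beta=2K\alpha$. This is the bound found in the proof of Lemma 2. We can therefore evaluate the right hand side at each iteration and keep the cut for which it is largest.

When $m$ is much larger than $n$, there are iterates for which $\theta$ is much smaller than $m$. We obtain them from a barrier form of the maximum volume inscribed ellipsoid problem [14]. The use of weights to replace $m$ by the rank is familiar from the work of Lee and Sidford [16].

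**Lemma 3** *For each $g>0$ there is an iterate with gap $g$ for which the scaling $D=S^{1/2}Y^{-1/2}$ has $\theta\le2n$.*

**Proof:** Let $\mu=g/(2n)$. Minimize

$$\frac{c^Tx}{\mu}-\log\det E-\frac n{2m}\sum_{i=1}^m\log\left(s_i(x)^2-\|Ea_i\|^2\right)$$

over points $x$ and symmetric positive definite matrices $E$ with $\|Ea_i\|<s_i(x)$ for all $i$. On this domain $\|x\|$ and $\|E\|$ are $O(1+\|s(x)\|)$, because $A$ has rank $n$. By (1), applied to any fixed iterate, $c^Tx$ grows at least linearly with $\|s(x)\|$. The function therefore tends to infinity at infinity. It also does so at the boundary, so it has a minimizer $(\bar x,E)$.

Let $\lambda_i=(n/m)/(\bar s_i^2-\|Ea_i\|^2)$ and $Q=\sum_i\lambda_ia_ia_i^T$. The optimality conditions are

$$c=\sum_i\mu\lambda_i\bar s_ia_i,\qquad EQ+QE=2E^{-1}.$$

The first shows that $\bar y_i=\mu\lambda_i\bar s_i>0$ is dual feasible. Since $E$ is positive definite, the second has the unique solution $Q=E^{-2}$. The gap is

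$$\mu\sum_i\lambda_i\bar s_i^2=\mu\left(n+\operatorname{tr}(EQE)\right)=2n\mu=g.$$

Finally, $A^TD^{-2}A=\mu Q$, so $\sigma_i=\lambda_i\|Ea_i\|^2<\bar s_i\bar y_i/\mu$. Hence $\theta=g\max_i\sigma_i/(\bar s_i\bar y_i)\le2n$. $\square$

### 3.2 Using bounds on the slacks

Two slacks may be equal at the current iterate even though one of them can become far larger at little cost. A cut that puts weight on that slack is cheap to satisfy. To take account of this, define

$$U_i:=\max\{s_i(x):x\in P,\ \eta(x)\le g\}.$$

By (1), $\bar s_i\le U_i\le2g/\bar y_i$. We use an upper estimate of $U_i$ in place of $\bar s_i$ in the primal-dual scaling.

**Theorem 2** *Let $(\bar x,\bar y)$ be an iterate with gap $g$, and assume that $U_i\le M_i\le\kappa U_i$ for all $i$. Let $w$ be given by (3) with*

$$D_{ii}^2=M_i/\bar y_i,$$

*and let $K\ge\sqrt{\kappa\nu}$. If $0<\alpha\le\delta/(8K)$ and $g\le\Delta(\alpha)$, then (6) holds, the cut (2) is defined, and its gain is at least $\delta g/(4K\alpha)\ge2g$. In particular, with $M_i=U_i$ we may take $K=\sqrt m$ on the central path.*

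**Proof:** We first bound $\|Dw\|$. Let $w'$ be the vector from Lemma 1. Applying (5) at a point attaining $U_i$ gives $|w'_i|U_i\le2\alpha$, so $|w'_i|M_i\le2\kappa\alpha$. Applying (5) at $\bar x$ gives $|w'|^T\bar s\le2\alpha$. Also, $1/\bar y_i\le\nu\bar s_i/g$. Since $w$ solves the least squares problem,

$$\|Dw\|^2\le\|Dw'\|^2=\sum_i\left(|w'_i|M_i\right)\frac{|w'_i|}{\bar y_i}\le2\kappa\alpha\,\frac\nu g\,|w'|^T\bar s\le\frac{4\kappa\nu\alpha^2}{g}.$$

We next bound $\|D^{-1}s(x)\|$ for $x\in P$. If $\eta(x)\le g$, then $s_i(x)\le U_i$. If $\eta(x)>g$, let $t=g/\eta(x)$. Then

$$U_i\ge s_i\left(tx+(1-t)x^*\right)\ge t\,s_i(x).$$

In both cases $s_i(x)\le M_i(1+\eta(x)/g)$. Together with (1), this gives

$$\|D^{-1}s(x)\|^2=\sum_i\frac{s_i(x)}{M_i}\,\bar y_is_i(x)\le g\left(1+\frac{\eta(x)}g\right)^2.$$

By the Cauchy–Schwarz inequality,

$$|w|^Ts(x)\le\|Dw\|\,\|D^{-1}s(x)\|\le2\sqrt{\kappa\nu}\,\alpha\left(1+\frac{\eta(x)}g\right).$$

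This implies (6), and Lemma 2 completes the proof. $\square$

The bounds $M_i=2g/\bar y_i$ cost nothing to compute, and are of the kind used to fix variables in [17, section 2]. They give $\kappa=2\nu$ and a multiple of the dual scaling $Y^{-1}$, so they recover Theorem 1 for that scaling up to a factor $\sqrt2$. The exact values $U_i$ require $m$ further linear programs. They do not depend on $h$, so one factorization then serves every disjunction.

### 3.3 Using a general linear rule

A *linear rule* is an $m\times n$ matrix $W$ with $A^TW=I$. It assigns the multipliers $w=W\pi$ to the function $h$. Each basis defines a linear rule, and so does each scaling in (3). For general linear rules, $\sqrt m$ can be replaced by $\sqrt n$. The proof adapts the use of John's ellipsoid in the Kadec–Snobar bound on projections [13]. It shows existence and does not give an efficient algorithm.

**Theorem 3** *For each $g>0$ there is a linear rule with the following property, where $K=\sqrt n$. For every integer function and every $\alpha$ with $0<\alpha\le\delta/(8K)$ and $g\le\Delta(\alpha)$, the cut (2) is defined and has gain at least $\delta g/(4K\alpha)$.*

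**Proof:** Let $B$ be the set of vectors $\pi$ satisfying (4) with $\alpha=1$. This set is closed, convex and symmetric about the origin. It is bounded because $P$ has an interior point. It has nonempty interior because (1) and the rank of $A$ give $\|x-x^*\|=O(1+\eta(x))$ on $P$.

For such a set, John's theorem [12] provides a positive definite matrix $Q$, finitely many points $\pi^k\in B$, and weights $\lambda_k>0$ such that

$$\pi^TQ\pi\le1\ \text{ on }B,\qquad\sum_k\lambda_k\pi^k(\pi^k)^T=Q^{-1},\qquad\sum_k\lambda_k=n.$$

Let $w^k$ be the vector given by Lemma 1 for $\pi^k$, and set $W=\sum_k\lambda_kw^k(\pi^k)^TQ$. Then $A^TW=I$. If $g\le\Delta(\alpha)$, then $\pi/\alpha\in B$, and the Cauchy–Schwarz inequality gives

$$\sum_k\lambda_k|(\pi^k)^TQ\pi|\le\sqrt n\,(\pi^TQ\pi)^{1/2}\le\sqrt n\,\alpha.$$

Hence $|W\pi|^Ts(x)\le\sqrt n\,\alpha(1+\eta(x)/g)$ on $P$, and Lemma 2 applies. $\square$

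## 4 Lift-and-project cutting planes and degenerate relaxations

Let $h=x_j$ be a 0-1 variable. With the normalization used in [17, section 4], the lift-and-project program [2] considers affine functions that can be written both as $u^Ts(x)+u_0x_j$ and as $v^Ts(x)+v_0(x_j-1)$, where $u,v\ge0$ and $v_0-u_0=1$. It minimizes the value of such a function at a given point $x\in P$. Weighting the two expressions by $1-x_j$ and $x_j$ shows, as in [17, Lemma 2], that this value is

$$(1-x_j)\,u^Ts(x)+x_j\,v^Ts(x)-x_j(1-x_j).\tag{8}$$

Mitchell's cut is the feasible solution $u=w_+$, $v=(-w)_+$, $v_0=b^Tw$. If $0<b^Tw<1$, it is inequality (2) multiplied by $f_0(1-f_0)$. By (8), it is optimal at $x$ whenever $0\le x_j\le1$ and $|w|^Ts(x)=0$.

Asymptotic optimality in this sense does not need nondegeneracy. Let $\hat x$ be a vertex, and suppose that $D_{ii}/D_{kk}\to0$ whenever constraint $i$ is active at $\hat x$ and constraint $k$ is not. Some $w'$ with $A^Tw'=\pi$ is supported on the active constraints. The inequality $D_{kk}|w_k|\le\|Dw\|\le\|Dw'\|$ then gives $|w|^Ts(\hat x)\to0$.

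This argument says nothing about the gain. To describe the gain, let $C$ be the cone of feasible directions of $P$ at $x^*$, and define

$$\gamma:=\min\{c^Td:d\in C,\ |\pi^Td|=1\}.$$

The cone $C$ is polyhedral and has an interior point, and $c^Td\ge0$ on it, so the minimum is attained. In the relaxation $x^*+C$ formed by the active constraints, branching on $h$ gains at most $(1-\delta)\gamma$. We say that $K$ is *admissible* for an iterate and a scaling if they meet the conditions on $D$ and $K$ in Theorem 1 or in Theorem 2.

**Theorem 4** *Assume that $h$ is constant on the optimal face, as happens whenever the optimal solution is unique. Then $\gamma>0$. Consider a sequence of iterates and scalings with $g\to0$, for all of which the same $K$ is admissible.*

- *Each iterate with $g\le\gamma\delta/(8K)$ gives a cut with gain at least $\gamma\delta/(4K)$.*
- *The vectors $w$ are bounded, and each limit point gives a cut with gain at least $\gamma\delta/(2K)$. If $h$ is a 0-1 variable with $0<h(x^*)<1$, this cut solves the lift-and-project program at every optimal solution.*
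- *If $x^*$ is a nondegenerate vertex, the cuts converge to the cut from the optimal tableau, with or without the mixed-integer strengthening.*

**Proof:** If $\gamma=0$, a short step from $x^*$ along a minimizing direction gives an optimal solution with a different value of $h$. Thus $\gamma>0$.

Since $P\subseteq x^*+C$, we have $\Delta(\alpha)\ge\gamma\alpha$ for all $\alpha>0$. Taking $\alpha=g/\gamma$ in Theorem 1 or Theorem 2 proves the first assertion. For the same iterates, (6) becomes

$$|w|^Ts(x)\le\frac{2K}{\gamma}\left(g+\eta(x)\right)\quad\text{for all }x\in P.$$

Evaluating this at a fixed point with positive slacks shows that the vectors $w$ are bounded. Any limit point $w^*$ satisfies $A^Tw^*=\pi$ and $|w^*|^Ts(x)\le2K\eta(x)/\gamma$ on $P$. Hence $|w^*|^Ts(x)=0$ on the optimal face. This gives optimality in (8), and also $b^Tw^*+\pi_0=h(x^*)$. A point of $P$ satisfying the limiting cut therefore has $\delta\le|w^*|^Ts(x)\le2K\eta(x)/\gamma$. This proves the second assertion.

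At a nondegenerate vertex, only one solution of $A^Tw=\pi$ is supported on the active constraints. The whole sequence then converges to it, and the last assertion follows from the continuity of the cut coefficients. $\square$

## 5 Lower bounds

We now show that the values of $K$ in section 3 have the right order. In both examples $\delta=\frac12$ and $\Delta$ is linear, so branching gains exactly $\Delta(\frac12)$. No slack is an integer function, so (2) is the Gomory mixed-integer cut. The use of Hadamard matrices to force a projection to have large norm goes back to Sobczyk [19].

**Theorem 5**

- *For each $m\ge6$ there is a problem with $n=m-2$, and an integer variable with $\delta=\frac12$ and $\Delta(\alpha)=m\alpha$, for which every standard scaling at every point of the central path gives a gain of at most $2$.*
- *For each $q=4^k$, $k\ge1$, there is a problem with $m=4q$ and $n=q+1$ with the following property. For every linear rule there is an integer function, with $\delta=\frac12$ and $\Delta(\alpha)=\alpha$, whose cut has gain at most $1/\sqrt q$.*

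*Hence the bound on the gain in Theorem 1 can fail on the central path if $K<m/16$. The bounds in Theorems 2 and 3 can fail, whatever linear rule is used, if $K<\sqrt m/16$.*

**Proof:** The first problem has an integer variable $x_1$ and continuous variables $a,z_1,\dots,z_{m-4}$. Write $t=x_1-\frac12$, and let $\bar z$ be the mean of the $z_l$. The slacks are

$$a+t,\quad a-t,\quad\bar z+t,\quad\bar z-t,\quad z_1,\ \dots,\ z_{m-4}.$$

The objective function is their sum, $2a+(m-2)\bar z$. For fixed $t$ its minimum is $m|t|$, so $\delta=\frac12$ and $\Delta(\alpha)=m\alpha$.

The central path consists of the points $t=0$, $a=z_l=\mu>0$, with $\bar y=e$. All three standard scalings are therefore multiples of the identity. The column of $x_1$ in $A$ is orthogonal to the other columns, so $w=\frac14(1,-1,1,-1,0,\dots,0)^T$ and $f_0=\frac12$. The cut is $a+\bar z\ge1$. It is satisfied by the feasible point $t=0$, $a=1$, $z=0$, which has value $2$.

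For the second problem, let $H$ be the $k$-fold Kronecker power of the $4\times4$ matrix $ee^T-2I$. Then $H$ is symmetric with entries $\pm1$, and $H^2=qI$ and $He=\sqrt q\,e$. Let

$$G=\begin{bmatrix}\sqrt q\,I\\H\end{bmatrix},$$

with rows $G_i^T$. This matrix is integral and $G^TG=2qI$. Further, $GG^T=qI+F$, where $F$ has zero diagonal and entries of absolute value at most $\sqrt q$. The problem is

$$\min\left\{t:\ t\pm\left(G_i^Tu-\tfrac12\right)\ge0\ \ (i=1,\dots,2q),\ \ u\in\mathbb Z^q\right\}.$$

The relaxation has the optimal solution $u^*=e/(2\sqrt q)$, $t=0$, at which all slacks vanish. Each $h=G_i^Tu$ is an integer function with $\delta=\frac12$. The constraints give $\Delta(\alpha)\ge\alpha$, and equality is attained at $u=u^*+\alpha G_i/q$, $t=\alpha$.

Fix a linear rule $W$. For $\pi=(\omega,0)$, write $W\pi=(w^+,w^-)$ according to the two signs in the constraints, and define the matrix $V$ by $V\omega=w^+-w^-$. Then $G^TV=I$. The matrix $N=VG^T$ has trace $q$, and

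$$\operatorname{tr}(NF)=\operatorname{tr}(VG^TGG^T)-q\operatorname{tr}N=2q^2-q^2=q^2.$$

It follows that $\sum_{i,l}|N_{il}|\ge q^{3/2}$. One of the $2q$ columns $VG_i$ of $N$ thus has 1-norm at least $\sqrt q/2$.

For the corresponding function $h=G_i^Tu$, we have $\|w\|_1\ge\sqrt q/2$ and $f_0=\frac12$. At the feasible point $u=u^*$, $t=1/\sqrt q$, all slacks equal $t$. The left hand side of (2) is then $2t\|w\|_1\ge1$, so the gain is at most $1/\sqrt q$.

Finally, with $g=\Delta(\alpha)$ the quantity $\delta g/(4K\alpha)$ equals $m/(8K)$ in the first problem and $1/(8K)$ in the second. This gives the last assertions. $\square$

## 6 Early termination

The gap required in section 3 depends on $\Delta$, which can be very small for special objective functions. We show that this is unlikely after a random change in one cost coefficient. The argument is a continuous relative of the isolation lemma [18].

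**Theorem 6** *Assume that the values of $h$ on $P$ lie in an interval of length $R$. Replace $c$ by $c+\xi\pi$, where $\xi$ is uniformly distributed on an interval of length $L$. Given $K,\delta_0,\epsilon>0$, let*

$$g_0:=\frac{\epsilon L\delta_0^2}{512RK^2}.$$

*With probability at least $1-\epsilon$, the perturbed problem has the following property: if $\delta\ge\delta_0$, then every iterate and scaling with $g\le g_0$ for which $K$ is admissible give a cut with gain at least $2g$.*

**Proof:** Since $\pi^Tx$ is bounded on $P$, the perturbed relaxation has an optimal solution for every real $\xi$. Let $t(\xi)$ be the value of $\pi^Tx$ at the chosen optimal solution. The function $t$ is nonincreasing, with total variation at most $R$. Let

$$\alpha=\frac{\delta_0}{8K},\qquad\lambda=\frac{\epsilon L\alpha}{4R},\qquad J(\xi)=t(\xi-\lambda)-t(\xi+\lambda)\ge0.$$

The integral of $J$ over the real line is at most $2\lambda R$. By Markov's inequality, $J(\xi)>\alpha/2$ with probability at most $4\lambda R/(L\alpha)=\epsilon$.

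Assume that $J(\xi)\le\alpha/2$, and let $x'$ be the chosen optimal solution for $\xi-\lambda$. If $x\in P$ and $\pi^Tx\ge t(\xi)+\alpha$, then

$$(c+\xi\pi)^T(x-x')\ge\lambda\,\pi^T(x-x')\ge\lambda(\alpha-J(\xi))\ge\lambda\alpha/2.$$

Since $x'$ is feasible, $\eta(x)\ge\lambda\alpha/2$ in the perturbed problem. The case $\pi^Tx\le t(\xi)-\alpha$ is handled in the same way using $\xi+\lambda$. Hence $\Delta(\alpha)\ge\lambda\alpha/2=g_0$, and Theorem 1 or Theorem 2 applies. $\square$

The cut from the optimal tableau has no comparable guarantee. Consider the problem

$$\begin{array}{ll}\min&\xi x_0+\sum_{i=1}^k4^{-i}x_i\\ \text{subject to}&x_i\ge2x_{i-1}-1,\quad x_i\ge1-2x_{i-1},\quad i=1,\dots,k\\&0\le x_0\le1,\quad x_0\text{ integer,}\end{array}\tag{9}$$

which has $m=2k+2$ inequalities. It is based on the sawtooth approximation of a parabola due to Yarotsky [21], which was used in integer programming by Beach *et al.* [4].

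**Theorem 7** *Let $k\ge11$. For all $\xi$ in a subset of $[-\frac12,\frac12]$ of measure $\frac12$, the relaxation of (9) has a unique optimal solution, which is nondegenerate, and the following hold for $h=x_0$.*

- *The Gomory mixed-integer cut from the optimal tableau has gain at most $2^{-m/2}$.*
- *The cut from the point of the central path with gap $1/(2048m^2)$, using any standard scaling, has gain at least $1/(1024m^2)$.*

**Proof:** Fix $x_0=t\in[0,1]$, and let $t_0=t$ and $t_i=|2t_{i-1}-1|$. We first show that $x_i=t_i$ is the unique best choice of the remaining variables. Define $F_k(v)=4^{-k}v$, and $F_i(v)=4^{-i}v+F_{i+1}(|2v-1|)$ for $1\le i<k$. By backward induction, $F_i$ has Lipschitz constant less than $2\cdot4^{-i}$. The second term of $F_i$ thus has Lipschitz constant less than $4^{-i}$, so $F_i$ is strictly increasing. It follows, again by backward induction, that each $x_i$ should equal its lower bound.

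Repeated use of the identity $t_{i-1}^2-t_{i-1}=\frac14(t_i-1)+\frac14(t_i^2-t_i)$ shows that the resulting cost is

$$\psi(t)+4^{-k}t_k(1-t_k),\qquad\text{where }\psi(t):=t^2+(\xi-1)t+\sum_{i=1}^k4^{-i}.$$

This cost is at least $\psi(t)$, with equality at the multiples of $2^{-k}$. It is affine between consecutive multiples, because each $t_i$ is.

Let $t^*$ be an odd multiple of $2^{-k}$ in $(\frac14,\frac34)$, and assume that $|2t^*-1+\xi|<2^{-k}$. As $t^*$ varies, this condition defines $2^{k-2}$ disjoint subintervals of $[-\frac12,\frac12]$, each of length $2^{1-k}$. For $\beta\ne0$,

$$\psi(t^*+\beta)-\psi(t^*)>|\beta|\left(|\beta|-2^{-k}\right).$$

Hence the optimal solution is unique, with $x_0=t^*$ and $\delta\ge\frac14$.

Let $\alpha=1/(32m)$. Since $k\ge11$, we have $2^{-k}\le\alpha/2$, and so $\Delta(\alpha)\ge\alpha^2/2$. Theorem 1 with $K=m$ and $g=\alpha^2/2$ gives the second assertion.

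At the optimal solution, $x_i$ is an odd multiple of $2^{i-k}$ for each $i<k$. Thus $x_{k-1}=\frac12$, and no earlier variable equals $\frac12$. Exactly one constraint is active for each $i=1,\dots,k-1$, with slack $s_i$, and both are active for $i=k$, with slacks $s'$ and $s''$. There are $k+1$ active constraints, so the solution is nondegenerate.

The tableau row of $x_0$ is obtained from the equations

$$x_{k-1}=\tfrac12\pm\tfrac14(s'-s''),\qquad x_{i-1}=\tfrac12\pm\tfrac12(x_i-s_i),\quad i=1,\dots,k-1.$$

In this row $s'$ and $s''$ have coefficients of opposite sign and absolute value $2^{-k-1}$. Increase $x_k$ from $0$ to $2^{k-1}$, leaving the other variables unchanged. The new point is feasible for the relaxation and has $s'=s''=2^{k-1}$. The left hand side of (2) is $\frac14\left(1/f_0+1/(1-f_0)\right)\ge1$, so the point satisfies the cut. The increase in cost is $2^{-k-1}=2^{-m/2}$. $\square$

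By Theorem 4, the cuts along the central path converge to the weak tableau cut in this example.

## 7 Conclusions

We have shown that the mixed-integer cuts obtained from the projection matrix have a guaranteed gain once the duality gap is small enough relative to $\Delta$, whether or not the relaxation is degenerate. With a standard scaling, each cut needs one solve with the existing Cholesky factors, and the factor $K$ is of order $m$ near the central path. Exact bounds on the slacks reduce it to order $\sqrt m$, which no linear rule can improve in general. Early termination was recommended in [17] because it gives a better starting point for the next relaxation. Theorem 7 shows that it can also give an exponentially stronger cut.

The guarantees for the least squares cuts require feasible iterates, and they compare the cut with branching on a narrowed disjunction. They give nothing if $h$ differs from $h(x^*)$ by $\delta/(8K)$ or more somewhere on the optimal face. Computing every $U_i$ exactly is expensive, and is likely to be worthwhile only when many disjunctions are to be tried. We leave open whether a factor of order $\sqrt m$ can be obtained with substantially less work, and whether a rule as good as that of Theorem 3 can be found in polynomial time.
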